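# A SHORT PROOF OF THE INGLOT–LEDWINA BOUNDS FOR FUNCTIONALS OF WEIGHTED EMPIRICAL PROCESSES

Claude

*Autonomous unpublished manuscript*

Consider the uniform empirical process $\alpha_n$ and a functional $T$ that is Lipschitz for a weighted sup-norm, the weight being subject to the four regularity conditions of Inglot and Ledwina (1993). We give a short proof of their explicit bounds for $P(T(\alpha_n)\ge x_n\sqrt n)$, in their whole range of $n$ and $x_n$ and with their constants, two misprints being corrected. As in the original, the Komlós–Major–Tusnády inequality is taken as known. The two weighted inequalities of the original proof are replaced by one application of Fubini's theorem, after which only Chernoff's bound and the reflection principle are needed. Under the usual Gaussian tail assumption we also recover their results on large and moderately large deviations.

*AMS 2020 subject classifications.* Primary 60F10; secondary 60E15, 62G30.

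*Key words and phrases.* Weighted empirical process, moderately large deviations, strong approximation, boundary crossing.

## 1. Introduction and summary.

Write $F_n$ for the empirical distribution function of independent observations $U_1,\dots,U_n$ from the uniform law on $(0,1)$. Put
$$\alpha_n(t)=\sqrt n\,(F_n(t)-t),\qquad 0\le t\le 1,$$
and let $B$ denote a Brownian bridge. Given a weight $w(t)=h(t(1-t))$, set $\|x\|_w=\sup_{0\le t\le1}|x(t)|/w(t)$, with $0/0=0$. We study measurable functionals $T:D[0,1]\to(-\infty,\infty]$ such that
$$T(x)\le T(y)+\|x-y\|_w\qquad\text{for all }x,y\in D[0,1].\tag{1.1}$$

For constant weights, Inglot and Ledwina (1990) compared the tails of $T(\alpha_n)$ and $T(B)$ through the inequality of Komlós, Major and Tusnády (KMT) (1975). It says that there are universal positive constants $C,L,l$ such that, for each $n$, one can define $\alpha_n$ and $B$ on a common probability space with
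$$P\Big(\sup_{0\le t\le1}\sqrt n\,|\alpha_n(t)-B(t)|>y\Big)\le Ln^{lC}e^{-ly},\qquad y>0.\tag{1.2}$$
By Bretagnolle and Massart (1989), the values $C=12$, $L=2$, $l=1/6$ are admissible.

The Anderson–Darling statistic and the statistic of Groeneboom and Shorack (1981) call for weights that vanish at 0 and 1, and near these points (1.2) does not suffice. Such weights were treated by Inglot and Ledwina (1993), cited below as IL. Their main result, Theorem 4.1, bounds $P(T(\alpha_n)\ge x_n\sqrt n)$ from both sides for finite $n$, in terms of the tail of $T(B)$ and the constants in (1.2). Its consequences are used in efficiency calculations; see Ćmiel, Inglot and Ledwina (2020). Weighted refinements of (1.2) are due to Mason and van Zwet (1987) and Mason (2001), and general moderate deviation principles to Ledoux (1992) and Wu (1994). We know of no proof of the finite sample theorem other than the original one.

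That proof rests on two weighted inequalities near the endpoints. The one for $B$ is derived from an Itô–McKean type bound quoted from Shorack and Wellner (1982). The one for $\alpha_n$ comes from a decomposition over order statistics, truncated at an auxiliary index which must then be matched to the other parameters.

Here both are avoided. If $|\alpha_n-B|$ crosses the boundary at a single point, then a monotone majorant lies above the boundary on an interval of $du/u$-measure one. By Fubini's theorem, the crossing probability is therefore at most the $du/u$-integral of two *unweighted* tails, one binomial and one Gaussian. Each integral takes a few lines.

This device is a continuous form of the geometric blocking behind the classical integral tests; see Shorack and Wellner (1986) for blocking of weighted empirical processes. From IL we keep the use of (1.1) and (1.2) away from the endpoints, and the use of their Condition 4 to move a maximum to the ends of an interval.

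Section 2 lists the conditions on $h$ and the asymptotic consequences of the bounds. The proof of the theorem is in Sections 3 and 4: the former contains the estimate, and the latter compares constants. Section 5 derives the results of Section 2.

## 2. The weights, moderately large deviations and expansions of large deviations.

The assumptions on $h$ are those of IL.

CONDITION 1. On $[0,1/4]$ the function $h$ is continuous and increasing, and it vanishes at 0.

CONDITION 2. For some $\nu\in(0,1/4]$, the ratio $t/h^2(t)$ does not decrease on $(0,\nu)$.

CONDITION 3. The integral $H=\int_0^{1/4}dt/h^2(t)$ is finite.

CONDITION 4. There are $A_0\ge1$ and $\eta\in(0,1/4]$ with the following property. For each $A\ge A_0$ one can find $\varepsilon\in[0,\eta)$ such that $h(t)\log\{At/h(t)\}$ does not increase on $(0,\varepsilon]$ and does not decrease on $(\varepsilon,\eta)$.

REMARK 2.1. By continuity, the monotonicity in Conditions 2 and 4 extends to $\nu$ and $\eta$. All we use of Condition 4 is that the maximum of the function over any closed subinterval of $(0,\eta]$ is attained at an endpoint.

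In the three propositions below, $T$ satisfies (1.1) and, for some $a>0$,
$$\log P(T(B)\ge y)=-\frac a2y^2(1+o(1)),\qquad y\to\infty.\tag{2.1}$$
The sequence $x_n>0$ always satisfies $x_n\to0$ and $nx_n^2\to\infty$.

PROPOSITION 2.1. *Let $h$ obey Conditions 1–4. Suppose there is $a'>a$ such that, for each $c>0$ and all large $n$,*
$$n\,h^{-1}\big(c/(nx_n)\big)\le\exp(-a'nx_n^2/2).\tag{2.2}$$
*Then*
$$\lim_{n\to\infty}(nx_n^2)^{-1}\log P(T(\alpha_n)\ge x_n\sqrt n)=-\frac a2.\tag{2.3}$$

PROPOSITION 2.2. *Let $h$ obey Conditions 1–4 and $\liminf_{t\to0+}h(t)\log(1/t)>0$. Then (2.3) holds with no further restriction on $x_n$, and*
$$\lim_{x\to0+}\ \limsup_{n\to\infty}\Big|(nx^2)^{-1}\log P(T(\alpha_n)\ge x\sqrt n)+\frac a2\Big|=0.\tag{2.4}$$

Let $\log_j$ be the $j$-fold iterate of $x\mapsto\log\max(x,e)$.

PROPOSITION 2.3. *Relation (2.3) holds in each of the following cases:*

(i) $h(t)=\log^{-\delta}(1/t)$ *with $\delta>1$, and* $x_n=o(n^{-(\delta-1)/(2\delta-1)})$;

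(ii) $h(t)=\{\log(1/t)\log_j(1/t)\}^{-1}$ *with $j\ge2$, and* $x_n=o(1/\log_{j-1}n)$;

(iii) $h(t)=t^\gamma$ *with $0<\gamma<1/2$, and $nx_n^2\le\kappa\log n$ for large $n$, where* $\kappa<(1-2\gamma)/(\gamma a)$.

REMARK 2.2. Proposition 2.2 restates Propositions 2.1 and 2.2 of IL. Proposition 2.3 contains their Propositions 2.3–2.5, with somewhat wider ranges of $x_n$. Assumption (2.2) makes the effect of one extreme observation negligible. Conditions of this kind are familiar from the general theory; see Ledoux (1992).

## 3. An inequality for the weighted distance between the two processes.

We need three textbook facts. First, if $X$ is binomial $(n,q)$, then Markov's inequality for $(y/nq)^X$ gives Chernoff's bound
$$P(X\ge y)\le(enq/y)^y,\qquad y\ge nq>0.\tag{3.1}$$
Second, $B(t)=(1-t)W(t/(1-t))$ for a Brownian motion $W$. Third, by the reflection principle, $W^*(r)=\max_{0\le t\le r}|W(t)|$ satisfies
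$$P(W^*(r)\ge y)\le2e^{-y^2/(2r)},\qquad y>0.\tag{3.2}$$

Fix $D\ge16e$. By Conditions 1 and 2, the function $t/h(t)=h(t)\cdot t/h^2(t)$ increases continuously from 0 on $(0,\nu]$. Hence the constant $x_0$ of IL can be described as the largest number such that
$$x_0\le\min\{(4e)^{-1},\nu,\eta\}\qquad\text{and}\qquad x_0/h(x_0)\le 2e/(DA_0).$$
Every $b\in(0,x_0]$ satisfies the same two inequalities.

PROPOSITION 3.1. *Let $h$ obey Conditions 1–4, and let $\alpha_n$ and $B$ satisfy (1.2). Suppose that $D\ge16e$, $0<b\le x_0$ and $N=nb\ge4/D$. Put*
$$d=\frac{Db\sqrt n}{h(b)},\qquad \tau=h^{-1}\Big(\frac{4h(b)}{DN}\Big).$$
*Then $P(\|\alpha_n-B\|_w>d)\le Q$, where*
$$Q=Ln^{lC}e^{-lDN}+2\cdot2^{-DN/4}+\frac{4Hh^2(b)}{b}\,e^{-D^2N/32}+19\,n\tau.\tag{3.3}$$

PROOF. Set
$$k(u)=\frac{DN}{4}\,\frac{h(u)}{h(b)},\qquad \rho(u)=\frac{2enu}{k(u)}=\frac{8e}{D}\,\frac{u\,h(b)}{b\,h(u)}.$$
Then $k(\tau)=1$ and $\tau\le b$. Condition 2 gives $h(b)/h(u)\le\sqrt{b/u}$ for $u\le b$, whence
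$$\rho(u)\le\tfrac12\sqrt{u/b}\quad\text{and}\quad 4nu\le k(u),\qquad 0<u\le b.\tag{3.4}$$

We have to bound the probability that
$$\sqrt n\,|\alpha_n(t)-B(t)|>4k(t(1-t))\tag{3.5}$$
for some $t\in(0,1)$. When $t(1-t)\ge b$, the right side is at least $DN$. By (1.2), these $t$ contribute at most the first term of $Q$. Let $\Gamma$ be the event that (3.5) holds for some $t\le1/2$ with $t(1-t)<b$.

*From a crossing to an integral.* On $\Gamma$, take such a $t$ and put $v=t(1-t)$. Since $v<1/(4e)$, we have $t<1/8$, and so
$$t\le \frac t{1-t}\le\Big(\frac87\Big)^2v\le \frac{4v}e.$$
For every $u\in[v/e,v]$, monotonicity now gives
$$4k(u)<|nF_n(t)-nt|+\sqrt n\,|B(t)|\le\max\{nF_n(4u),4nu\}+\sqrt n\,W^*(4u).$$
By (3.4), at least one of $nF_n(4u)$ and $\sqrt n\,W^*(4u)$ exceeds $2k(u)$. As $\int_{v/e}^v du/u=1$, Fubini's theorem yields
$$P(\Gamma)\le\int_0^bP\big(nF_n(4u)>2k(u)\big)\frac{du}u+\int_0^bP\big(\sqrt n\,W^*(4u)>2k(u)\big)\frac{du}u.\tag{3.6}$$

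*The binomial integral.* The probability is at most $P(nF_n(4u)\ge1)\le4nu$, so $(0,\tau)$ contributes at most $4n\tau$. On $[\tau,b]$ it is at most $\rho^{2k}=\rho^k\cdot\rho^k$, by (3.1).

The function $k\log\rho$ is a positive multiple of $h(u)\log\{Au/h(u)\}$ with $A=8eh(b)/(Db)\ge A_0$. By Condition 4, one factor $\rho^k$ is thus at most
$$\max\{\rho(\tau)^{k(\tau)},\rho(b)^{k(b)}\}\le2en\tau+2^{-DN/4}.$$
Since $k\ge1$ on $[\tau,b]$, (3.4) bounds the other factor by $\frac12\sqrt{u/b}$, whose $du/u$-integral over $(0,b)$ equals 1. Hence the first integral in (3.6) is at most $(4+2e)n\tau+2^{-DN/4}$.

*The Gaussian integral.* By (3.2), the probability is at most $2e^{-\xi(u)}$, where $\xi(u)=k^2(u)/(2nu)$. Condition 2 gives $\xi(u)\ge\xi(b)=D^2N/32\ge1$. Since $xe^{-x}$ decreases on $[1,\infty)$,
$$\frac{e^{-\xi(u)}}u\le\frac{\xi(b)e^{-\xi(b)}}{u\,\xi(u)}=\frac{h^2(b)}{b}\,e^{-D^2N/32}\,\frac1{h^2(u)}.$$
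By Condition 3, the second integral in (3.6) is at most $2Hh^2(b)b^{-1}e^{-D^2N/32}$.

Finally, $\sqrt n\,|\alpha_n(1-t)|=|\#\{i:1-U_i<t\}-nt|$, and $B(1-\cdot)$ is a Brownian bridge. The same argument therefore applies at the right endpoint. Doubling the bound for $P(\Gamma)$ and using $2(4+2e)<19$, we obtain (3.3). □

## 4. The explicit bounds.

Under the assumptions of Proposition 3.1, condition (1.1) gives at once, for every real $y$,
$$P(T(B)\ge y+d)-Q\le P(T(\alpha_n)\ge y)\le P(T(B)\ge y-d)+Q.\tag{4.1}$$
It remains to check that (4.1) contains the theorem of IL. Let $a>0$ be arbitrary; (2.1) is not assumed in this section. Their constants are
$$K=a/l,\qquad M=\min\{e\log4,\,Dl\},\qquad\mu=\max\{lC,1\},$$
$$C_1=\frac{32He^2h^2(1/(4e))}{D^2\sqrt\pi},\qquad C_2=5e^2K,\qquad C_3=4eK+1.$$

THEOREM 4.1 (Inglot and Ledwina). *Let $T$ satisfy (1.1) with $h$ obeying Conditions 1–4. Let $D\ge16e$ and $1<p\le2$. Suppose that $n\ge1$ and $x_n>0$ satisfy $nx_n^p\ge(2eK)^{-1}$ and $Kx_n^p\le x_0$. Put*
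$$s_n=\frac{KDx_n^{p-1}}{h(Kx_n^p(1-Kx_n^p))},\qquad P_n^\pm=P\big(T(B)\ge x_n\sqrt n\,(1\pm s_n)\big),$$
$$S_n=\Big(2C_1+\frac{C_3}{4Ke}+L\Big)n^\mu e^{-KMnx_n^p}+2C_2n^2x_n^p\,h^{-1}\Big(\frac{4h(Kx_n^p)}{DKnx_n^p}\Big).$$
*Then*
$$P_n^+-S_n\le P(T(\alpha_n)\ge x_n\sqrt n)\le P_n^-+S_n.\tag{4.2}$$

PROOF. Take $b=Kx_n^p$. Then $N\ge1/(2e)\ge4/D$ and $d\le x_ns_n\sqrt n$, so by (4.1) it suffices to show that $\min(1,Q)\le S_n$. We have $n\ge4eN\ge2$ and
$$S_n\ge(L+1+2C_1)\,n^\mu e^{-MN}+10e^2N\,n\tau.\tag{4.3}$$

If $eN\le1$, then $S_n\ge4eN\cdot4^{-eN}\ge1$, because $4^m\le4m$ on $[1/2,1]$ by convexity.

If $eN>1$, the four terms of (3.3) are bounded, in order, by the four terms of (4.3). For the first, second and fourth this follows from
$$M\le Dl,\quad lC\le\mu,\qquad 2\cdot2^{-DN/4}\le n4^{-eN},\qquad 19<10e.$$
For the third, $\xi=D^2N/32$ satisfies $\xi\ge8e^2N>8e$ and $MN\le\xi/2$. Since $1/b=n/N$, the ratio of that term to $2C_1ne^{-MN}$ is at most $2\sqrt\pi\,(eN)^{-2}\,\xi e^{-\xi/2}<1$. □

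REMARK 4.1. IL express $P_n^\pm$ as $\exp\{-\frac a2nx_n^2(1\pm s_n)^2(1+r_n^\pm)\}$, which defines $r_n^\pm$, and put $R_n=S_n/P_n^-$ and $L_n=S_n/P_n^+$. In this notation (4.2) reads
$$(1-L_n)P_n^+\le P(T(\alpha_n)\ge x_n\sqrt n)\le(1+R_n)P_n^-.$$
These are their (4.3) and (4.2). Their additional hypothesis $nx_n^p\ge1$ has not been needed.

REMARK 4.2. We have corrected two misprints. The lower bound in IL has $1+L_n$ where their (4.5) gives $1-L_n$. Their (4.13) has $C_3/(4Ke+L)$, although $L$ enters from their (4.12) as a separate summand.

With the Bretagnolle–Massart constants, (4.2) holds even without the second correction. In that case $\mu=2$, $M=e\log4$ and $C_3/(4Ke+L)\ge1/2$. Put $m=eN$. For $m\le2$, the uncorrected remainder is at least $8m^24^{-m}\ge1$. For $m>2$, the first two terms of $Q$ total at most $2n^2e^{-8m/3}+2\cdot16^{-m}\le\frac12n^24^{-m}$, and the other two are treated as before.

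## 5. Proofs of Propositions 2.1–2.3.

PROOF OF PROPOSITION 2.1. Fix $D=16e$ and $s\in(0,1)$ with $a(1+s)^2<a'$. For large $n$, define $b\in(0,x_0]$ by $Db/h(b)=sx_n$. Then $b\to0$ and
$$d=sx_n\sqrt n,\qquad\tau=h^{-1}\Big(\frac4{snx_n}\Big),\qquad N=\frac{s^2}{D^2}\,nx_n^2\,\frac{h^2(b)}b.$$
By Conditions 2 and 3,
$$\frac b{2h^2(b)}\log\frac1b\le\int_b^{\sqrt b}\frac{du}{h^2(u)}\to0.$$
Thus $nx_n^2\log(1/b)=o(N)$. In particular $N\to\infty$, $nx_n^2=o(N)$ and $\log n=\log N+\log(1/b)=o(N)$.

The first three terms of $Q$ are therefore $O(e^{-\beta N})$ for some $\beta>0$. With (2.2), this gives $Q\le20\exp(-a'nx_n^2/2)$ for large $n$. By (4.1) and (2.1), all limit points of the sequence in (2.3) lie between $-\frac a2(1+s)^2$ and $-\frac a2(1-s)^2$. Let $s\to0$. □

PROOF OF PROPOSITION 2.2. For some $\theta>0$ and all small $y$ we have $h^{-1}(y)\le e^{-\theta/y}$. The left side of (2.2) is then at most $\exp(\log n-\theta nx_n/c)$. Both $\log n$ and $nx_n^2$ are $o(nx_n)$, so Proposition 2.1 gives (2.3).

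If (2.4) failed, there would be $y_i\to0$ and $n_1<n_2<\cdots$ with $n_iy_i^2\ge i$, such that the modulus in (2.4) stays away from 0 along $(n,x)=(n_i,y_i)$. Setting $x_n=y_i$ for $n_i\le n<n_{i+1}$ would contradict (2.3). □

PROOF OF PROPOSITION 2.3. Conditions 1–3 are immediate. For Condition 4, write $h(t)=e^{-\psi(z)}$ with $z=\log(1/t)$. The $z$-derivative of $h(t)\log\{At/h(t)\}$ is
$$\psi'e^{-\psi}(\phi+1-\log A),\qquad\text{where }\phi=z-\psi-1/\psi'.$$
If $\phi$ increases on $[z_0,\infty)$, with $z_0\ge\log4$, then Condition 4 holds with $\eta=e^{-z_0}$ and any $A_0\ge1$ such that $\log A_0>\phi(z_0)+1$. For large $z$, the function $\phi$ in the three cases equals
$$\Big(1-\frac1\delta\Big)z-\delta\log z,\qquad\frac z{1+\log_1z\cdots\log_{j-1}z}-\log z-\log_jz,\qquad(1-\gamma)z-\frac1\gamma.$$
Each of these is eventually increasing.

It remains to verify (2.2). For large $n$ we have $\sqrt n\le nx_n/c\le n$. The quantity $-\log h^{-1}(c/(nx_n))$ equals $(nx_n/c)^{1/\delta}$ in case (i), and is at least $nx_n/(c\log_{j-1}n)$ in case (ii). In both cases it is of larger order than $\log n+nx_n^2$, so (2.2) holds with any $a'$. In case (iii) the left side of (2.2) is at most $n^{-(1-2\gamma)/(2\gamma)}$, and we may take $a'=(1-2\gamma)/(\gamma\kappa)>a$. □
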